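\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ii}{\mathbf i}
\newcommand{\ff}{\varphi}
\newcommand{\hf}{\hat\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\be}{{\bar\varepsilon}}
\newcommand{\kk}{\kappa}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\mathrm{tr}}
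\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Wg}{\mathrm{Wg}}
\newcommand{\II}{\mathrm{II}_1}

\begin{document}

\title[A fourth moment theorem for $\ee$-independence]{Mixtures of classical and free independence: a fourth moment theorem for invariant traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Speicher and Wysocza\'nski expressed the mixed moments of $\ee$-independent algebras by free cumulants. We prove their formula for $\II$ subfactors of a tracial von Neumann algebra without assuming $\ee$-independence. It suffices that the joint distribution is invariant under separate unitary conjugations and that, for each pair, one moment of order four has the right value. If these values are only approximately right, the formula holds with an error which is linear in the deviation. There are versions for matrix algebras and for $L^\infty[0,1]$ and $\CC^N$. It follows that $\ee$-independence is the only universal product of traces, associative or not, with its moments of order four.
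\end{abstract}

\maketitle

\section{Introduction}

Suppose that we have several algebras of non-commutative random variables and that we decide, pair by pair, whether they should be free or classically independent. M\l otkowski \cite{Mlo} showed that any such list of decisions, recorded in a $0$--$1$ matrix $\ee$, can be realized. His realization is now called $\ee$-independence. Speicher and Wysocza\'nski \cite[Theorem 5.2]{SWy} proved that for $\ee$-independent algebras $\cA_i$ and $a_k\in\cA_{i(k)}$ one has
\begin{equation}\label{eq:SW}
\ff(a_1\cdots a_n)=\sum_{\pi\in NC^\ee[\ii]}\kk_\pi(a_1,\dots,a_n).
\end{equation}
Here $\kk_\pi$ is a product of free cumulants, each block of $\pi$ stays within one algebra, and two blocks may cross only if their algebras were declared classically independent.

The list of decisions concerns only pairs. The definition of $\ee$-independence asks for much more, namely for the vanishing of mixed moments of every length and in any number of the algebras. We want to know how much of this is needed for \eqref{eq:SW}, and what remains of the formula when the algebras are not $\ee$-independent.

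Our answer is that, given a trace and a symmetry, one number for each pair is enough. Let the $\cA_i$ be $\II$ subfactors of a tracial von Neumann algebra. Assume that the mixed moments do not change if each $\cA_i$ is conjugated by one of its own unitaries. Choose unitaries $u_i\in\cA_i$ of trace zero and put
$$\delta=\max_{i\ne j}|\ff(u_iu_ju_i^*u_j^*)-\ee_{ij}|.$$
We show in Theorem \ref{thm:main} that \eqref{eq:SW} holds for contractions up to an error $C_n\delta$. The linear dependence on $\delta$ is optimal. Behind this is an exact moment-cumulant formula for all such families, in which the partitions carry weights. The estimate also covers $L^\infty[0,1]$ and, with an additional error of the order of the inverse dimension, $M_N(\CC)$ and $\CC^N$. Examples in Section \ref{sec:cons} show that neither the trace nor the symmetry can be omitted.

The theorem has two consequences. The first concerns universal products. Their known classifications \cite{Sp,BGS,Mur} rest on associativity, and without it there are further notions, such as the interpolation of Benaych-Georges and L\'evy \cite{BL}. We find that among all universal products of traces, with no associativity required, $\ee$-independence is singled out by its moments of order four. This also gives back \eqref{eq:SW} in its original generality, without positivity or traciality.

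The second consequence concerns random matrices, where the closest earlier work is found. Extending Voiculescu's theorem \cite{Voi}, Charlesworth and Collins \cite{CC} obtained \eqref{eq:SW} asymptotically for independently rotated matrices which act on prescribed legs of a tensor product; see also \cite{ML}. Anderson and Farrell \cite{AF} proved asymptotic freeness of random diagonal matrices in two bases related by a Hadamard matrix. Both arguments use the special position of the subalgebras. We allow any relative position and obtain a condition which is necessary and sufficient. The quantity in this condition is, up to normalization, the averaged non-commutativity studied by Zanardi \cite{Zan}.

Formula \eqref{eq:SW} has been extended in other directions: to $\ee$-cumulants \cite{EPS}, to mixtures of all five natural independences \cite{GJ}, and to pairs of faces \cite{Bi}. In those works independence is imposed at all orders. Fourth moments were used by Movassagh and Edelman \cite{ME} to approximate spectra by mixtures of classical and free convolution.

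Our proof uses several known tools: the expansion of invariant matrices in cumulants indexed by permutations \cite{CaCa}, the Weingarten calculus \cite{CS}, and the usual doubling of a partition into a pairing. Averaging over unitaries is also a familiar source of approximate freeness; see \cite{Po,Self}. The main new step is Proposition \ref{prop:words}, an estimate for words in random unitaries from arbitrary finite-dimensional subalgebras.

\section{The setting}

We fix a finite set $I$ of at least two \emph{colours} and a symmetric $0$--$1$ matrix $\ee=(\ee_{ij})_{i,j\in I}$ with zero diagonal. Unless we say otherwise, $(\cA,\ff)$ is a tracial $W^*$-probability space, that is, a von Neumann algebra with a faithful normal tracial state. Subalgebras are von Neumann subalgebras with the same unit. We put $\|a\|_2=\ff(a^*a)^{1/2}$ and call $a$ \emph{centered} if $\ff(a)=0$. By $C_n$ we denote constants which depend only on $n$ and may change from line to line. We make no attempt to optimize them. Our reference for partitions and cumulants is \cite{NS}.

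For subalgebras $\cA_i$ and $\ii=(i(1),\dots,i(n))\in I^n$ we put $\cA_\ii=\cA_{i(1)}\times\dots\times\cA_{i(n)}$. The partition of $\{1,\dots,n\}$ according to colour is $\ker\ii$. Following \cite{SWy}, $NC^\ee[\ii]$ consists of the partitions $\pi\le\ker\ii$ in which two distinct blocks, of colours $i$ and $j$, can cross only if $\ee_{ij}=1$. We use the same definition for matrices with non-zero diagonal.

Call $\ii$ \emph{reduced} if between any two positions of the same colour $i$ there is a position of a colour $j\ne i$ with $\ee_{ij}=0$. The $\cA_i$ are \emph{$\ee$-independent} if
\begin{itemize}
\item $\ee_{ij}=1$ implies that $\cA_i$ commutes with $\cA_j$, and
\item $\ff(a_1\cdots a_n)=0$ for reduced $\ii$ and centered $(a_1,\dots,a_n)\in\cA_\ii$.
\end{itemize}
These conditions determine all mixed moments from the restrictions of $\ff$ to the $\cA_i$. By \cite{Mlo}, any family of algebras with tracial states has an $\ee$-independent realization, and the resulting functional is again a tracial state.

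\begin{notation}
For $\sigma\in S_n$ let $\#\sigma$ be the number of cycles and $|\sigma|=n-\#\sigma$. We write $\ff_\sigma(a_1,\dots,a_n)$ for the product of $\ff(a_{r_1}\cdots a_{r_p})$ over the cycles $(r_1,\dots,r_p)$ of $\sigma$. In the same way $\Tr_\sigma$ is formed from the unnormalized matrix trace. A cycle is \emph{increasing} if it can be written with $r_1<\dots<r_p$. We identify a partition with the permutation whose cycles are its blocks in increasing order.
\end{notation}

\section{The definition of invariant families}

\begin{definition}
1) A subalgebra $\cB$ is \emph{homogeneous} if it is one of the following.
\begin{itemize}
\item A $\II$ factor, or $M_N(\CC)$ with $N\ge2$. Then $G(\cB)$ denotes its group of inner automorphisms.
\item $L^\infty[0,1]$ with Lebesgue measure, or $\CC^N$ with $N\geq2$ and the uniform measure. Then $G(\cB)$ denotes its group of trace preserving automorphisms.
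\end{itemize}

2) Homogeneous subalgebras $\cA_i$ ($i\in I$) form an \emph{invariant family} if
$$\ff\big(\alpha_{i(1)}(a_1)\cdots\alpha_{i(n)}(a_n)\big)=\ff(a_1\cdots a_n)$$
for all $\alpha_i\in G(\cA_i)$, all $n$, all $\ii\in I^n$ and all $(a_1,\dots,a_n)\in\cA_\ii$. We put $d=\min_i\dim\cA_i$, with the convention $1/\infty=0$.
\end{definition}

Homogeneous subalgebras which are $\ee$-independent form an invariant family, since their mixed moments are determined by the individual distributions. Many other examples appear in Section \ref{sec:cons}.

If $\cB$ is a $\II$ factor, we choose an increasing sequence of subalgebras $\cB^{(r)}\cong M_{2^r}(\CC)$. If $\cB=L^\infty[0,1]$, we let $\cB^{(r)}\cong\CC^{2^r}$ be the dyadic step functions. If $\cB$ is finite-dimensional, we put $\cB^{(r)}=\cB$. Every element of $G(\cB^{(r)})$ extends to an element of $G(\cB)$. Hence $(\cA_i^{(r)})_{i\in I}$ is an invariant family whenever $(\cA_i)_{i\in I}$ is.

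\begin{lemma}\label{lem:forms}
Let $\cB$ be homogeneous and $m\le n$. Let $F:\cB^m\to\CC$ be a bounded multilinear form which is $G(\cB)$-invariant and $\|\cdot\|_2$-continuous in each argument. Then $F$ is a linear combination of the $\ff_\sigma$, $\sigma\in S_m$. Moreover, its norm is at most $C_n$ times the norm of its restriction to $\cB^{(n)}$.
\end{lemma}

\begin{proof}
For $M_N(\CC)$ the first claim is Schur--Weyl duality. If $N\geq m$, the $\ff_\sigma$ are linearly independent, because for the matrix units we have
\begin{equation}\label{eq:dual}
\Tr_\rho(e_{1\sigma(1)},\dots,e_{m\sigma(m)})=1_{\rho=\sigma}.
\end{equation}

For $\CC^N$, with minimal projections $e_1,\dots,e_N$, the value $F(e_{p_1},\dots,e_{p_m})$ depends only on $\ker p$. For a partition $\pi$ we have $\ff_\pi(e_{p_1},\dots,e_{p_m})=N^{-\#\pi}1_{\pi\le\ker p}$. By M\"obius inversion $F$ is a combination of the $\ff_\pi$, and the coefficients are unique if $N\ge m$. For $L^\infty[0,1]$ we apply this to all $\cB^{(r)}$ with $2^r\geq m$. By uniqueness the coefficients do not depend on $r$, and the identity extends to $\cB$ by continuity.

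Now let $\cB$ be a $\II$ factor. Write $\cB=M_N(\CC)\otimes\cQ$ with $N\ge m$ and a $\II$ factor $\cQ$. The matrix case and \eqref{eq:dual} give
$$F(x_1\otimes y_1,\dots,x_m\otimes y_m)=\sum_\sigma\Tr_\sigma(x)F_\sigma(y),$$
where $F_\sigma(y)=F(e_{1\sigma(1)}\otimes y_1,\dots,e_{m\sigma(m)}\otimes y_m)$. Conjugation by $\sum_ke_{kk}\otimes v_k$, with unitaries $v_k\in\cQ$, shows that $F_\sigma$ is unchanged when each $y_k$ is replaced by $v_ky_kv_{\sigma(k)}^*$.

Let the $y_k$ be unitary. On a cycle $(r_1,\dots,r_p)$ choose $v_{r_1}=v$ arbitrarily and $v_{r_{h+1}}=v_{r_h}y_{r_h}$ for $h<p$. The arguments on this cycle become
$$1,\ \dots,\ 1,\ v\,y_{r_1}\cdots y_{r_p}v^*.$$
By Dixmier's theorem \cite[Section 8.3]{KR}, for $z\in\cQ$ the scalar $\ff(z)$ lies in the norm closed convex hull of the unitary conjugates of $z$. So we may replace the last argument by its trace. Doing this for every cycle gives $F_\sigma(y)=F_\sigma(1,\dots,1)\ff_\sigma(y)$. Since the unitaries span $\cQ$, we get $F=\sum_\sigma N^{\#\sigma}F_\sigma(1,\dots,1)\ff_\sigma$.

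For the last claim we may assume that $\cB$ is infinite-dimensional. The forms in our expansion have norm one. They remain linearly independent on $\cB^{(n)}$, which is one of two fixed finite-dimensional probability spaces. Thus their coefficients are bounded by $C_n$ times the norm of the restriction of $F$.
\end{proof}

Consider two members $\cA_i$, $\cA_j$ of an invariant family, $i\ne j$. We apply the lemma to each of the two colours in turn. This gives $\ff(ab)=\ff(a)\ff(b)$ for $a\in\cA_i$, $b\in\cA_j$. It also gives a number $q_{ij}$ such that
$$\ff(aba'b')=q_{ij}\,\ff(aa')\ff(bb')$$
for all centered $a,a'\in\cA_i$ and $b,b'\in\cA_j$. Every homogeneous algebra contains a centered unitary, and
$$q_{ij}=\ff(uvu^*v^*)\qquad\text{for any centered unitaries $u\in\cA_i$, $v\in\cA_j$}.$$
Taking adjoints and using traciality, we see that $q_{ij}=q_{ji}\in[-1,1]$. For centered $a\in\cA_i$ and $b\in\cA_j$ it follows that
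\begin{equation}\label{eq:comm}
\|ab-ba\|_2^2=2(1-q_{ij})\|a\|_2^2\|b\|_2^2.
\end{equation}

\begin{definition}
We call $q=(q_{ij})_{i\ne j}$ the \emph{crossing matrix} of the family and put
$$\delta=\max_{i\ne j}|q_{ij}-\ee_{ij}|.$$
We write $q=\ee$ if $\delta=0$. By $\be$ we denote the matrix which agrees with $\ee$, except that $\be_{ii}=1$ if $\cA_i$ is commutative.
\end{definition}

\section{Partial commutation and words in random unitaries}

Let $\cB\subset\cA$ be any finite-dimensional subalgebra. By a \emph{random unitary} of $\cB$ we mean one which is distributed according to Haar measure on the unitary group of $\cB$. For such a $u$, the map $E_\cB(x)=\EE\,uxu^*$ is the orthogonal projection, for the inner product given by $\ff$, onto the commutant of $\cB$. For independent random unitaries $u$ of $\cB$ and $v$ of $\cC$ we put
\begin{equation}\label{eq:t}
t(\cB,\cC)=\EE\,\ff(uvu^*v^*)=\EE\,\|E_\cC(u)\|_2^2\in[0,1].
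\end{equation}
This is symmetric in $\cB$ and $\cC$. The number $1-t(\cB,\cC)$ is the averaged non-commutativity of \cite{Zan}.

\begin{lemma}\label{lem:t}
For an invariant family of finite-dimensional algebras and $i\neq j$ we have $|t(\cA_i,\cA_j)-q_{ij}|\le4/d$. For all $i,j$, equal or not, we have
$$|t(\cA_i,\cA_j)-\be_{ij}|\le\delta+4/d.$$
\end{lemma}

\begin{proof}
Put $d_i=\dim\cA_i$. A random unitary $u$ of $\cA_i$ satisfies $\EE|\ff(u)|^2=1/d_i$. For $i\ne j$ we apply \eqref{eq:comm} to $u-\ff(u)$ and $v-\ff(v)$ and take expectations. This gives
$$1-t(\cA_i,\cA_j)=(1-q_{ij})(1-1/d_i)(1-1/d_j),$$
which proves both claims for $i\ne j$. Finally, $t(\cA_i,\cA_i)$ is $1/d_i$ for a matrix algebra and $1$ for a commutative algebra.
\end{proof}

Let now $\cB_1,\dots,\cB_n$ be arbitrary finite-dimensional subalgebras, not necessarily distinct, with independent random unitaries $u_1,\dots,u_n$. Let $\eta$ be a symmetric $0$--$1$ matrix of size $n$.

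\begin{definition}
A word in the letters $u_k^{\pm1}$ is \emph{simple} if no index occurs twice. It is \emph{balanced} if every index which occurs does so exactly twice, once with each sign. In a balanced word $W$ we join the two letters of index $k$ by a \emph{chord}. We let $\chi(W)$ be the product of $\eta_{kl}$ over all pairs $\{k,l\}$ of crossing chords.
\end{definition}

Thus $\chi(W)$ is the canonical trace of $W$ in the right angled Artin group with commutation matrix $\eta$. Indeed, if $\chi(W)=1$ we can cancel innermost chords one after the other. If $\chi(W)=0$, deleting all but two suitable generators leaves a non-trivial commutator in a free group. The next proposition says that if commutators have nearly the same trace as in this group, then so do all balanced words.

\begin{proposition}\label{prop:words}
Assume that $|t(\cB_k,\cB_l)-\eta_{kl}|\le\theta$ for all $k\ne l$. Then every balanced word $W$ satisfies
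$$|\EE\,\ff(W)-\chi(W)|\le n^4\theta.$$
\end{proposition}

\begin{proof}
We work with random elements of $\cA$ and the trace $\hf=\EE\,\ff$. In this proof, $\|\cdot\|_2$ and the inner product refer to $\hf$. The maps $E_k=E_{\cB_k}$, applied pointwise, are orthogonal projections, and $\hf(E_k(x)y)=\hf(xE_k(y))$. For a simple word $x$ which does not contain the index $k$ we put
$$\eta_k(x)=\prod_{l\text{ occurs in }x}\eta_{kl},\qquad D_k(x)=E_k(x)-\eta_k(x)x.$$
We will show that $D_k(x)$ is of order $\sqrt\theta$, and then that every error term contains two such factors.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:D}
\|D_k(x)\|_2^2\le n^2\theta.
\end{equation}
For a projection $P$, a unit vector $\xi$ and $\lambda\in\{0,1\}$ we have
\begin{equation}\label{eq:proj}
\|(P-\lambda)\xi\|^2=|\la(P-\lambda)\xi,\xi\ra|=\big|\|P\xi\|^2-\lambda\big|.
\end{equation}
Let $l_1,\dots,l_r$ be the indices of $x$, from left to right. Put $P_h=E_{l_h}$, $\lambda_h=\eta_{kl_h}$, $Q_h=P_h-\lambda_h$ and $\xi=u_k$. By \eqref{eq:t} and \eqref{eq:proj},
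$$\|Q_h\xi\|_2^2=|\la Q_h\xi,\xi\ra|\le\theta.$$
We compute $\hf(u_k^*xu_kx^*)$ in two ways, by integrating either over $u_k$ or over the letters of $x$. This gives
$$\|E_k(x)\|_2^2=\la P_1\cdots P_r\xi,\xi\ra.$$
Now expand $P_h=\lambda_h+Q_h$ and sort the terms by the first and the last place at which a $Q$ is chosen:
\begin{align*}
P_1\cdots P_r={}&\prod_f\lambda_f+\sum_h\Big(\prod_{f\ne h}\lambda_f\Big)Q_h\\
&+\sum_{g<h}\Big(\prod_{f\notin[g,h]}\lambda_f\Big)Q_gP_{g+1}\cdots P_{h-1}Q_h.
\end{align*}
The first term is $\eta_k(x)$. Each of the other $r(r+1)/2\leq n^2$ terms contributes at most $\theta$ in absolute value to the inner product; for the last sum this is the Cauchy--Schwarz inequality. Applying \eqref{eq:proj} to $E_k$ and the unit vector $x$ gives \eqref{eq:D}.

\emph{Step 2.} Let $x$ be simple and $xz$ balanced, and suppose that the index $k$ occurs in neither $x$ nor $z$. If $s$ chords lie entirely in $z$, we claim that
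\begin{equation}\label{eq:Dz}
|\hf(D_k(x)z)|\le(s+1)n^2\theta.
\end{equation}
If $s=0$, then $z$ is simple and has the same indices as $x$, so $\eta_k(z)=\eta_k(x)$. The map $E_k-\eta_k(x)$ is either $E_k$ or $-(1-E_k)$. Therefore $\hf(D_k(x)z)=\pm\hf(D_k(x)D_k(z))$, and \eqref{eq:D} gives the claim.

If $s>0$, choose a shortest chord in $z$. Then $z=z_1u_l^{\pm1}yu_l^{\mp1}z_2$ with $y$ simple. The unitary $u_l$ occurs nowhere else, so integration over it gives
$$\hf(D_k(x)z)=\eta_l(y)\,\hf(D_k(x)z_1yz_2)+\hf(D_k(x)z_1D_l(y)z_2).$$
The first term is bounded by $sn^2\theta$, by induction. Since $z_1$ and $z_2$ are unitary, the second is bounded by $\|D_k(x)\|_2\|D_l(y)\|_2\le n^2\theta$. This proves \eqref{eq:Dz}.

\emph{Step 3.} Let $W$ be balanced and not empty, and choose a shortest chord. A cyclic rotation changes neither $\hf(W)$ nor $\chi(W)$, so we may assume that $W=u_k^{\pm1}xu_k^{\mp1}z$ with $x$ simple. The chords which cross the chord $k$ are those with a letter in $x$. Hence
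$$\chi(W)=\eta_k(x)\chi(xz),\qquad\hf(W)=\eta_k(x)\hf(xz)+\hf(D_k(x)z).$$
By \eqref{eq:Dz}, with $s\le n-1$, we get
$$|\hf(W)-\chi(W)|\le|\hf(xz)-\chi(xz)|+n^3\theta.$$
After at most $n$ such steps we reach the empty word, for which the error is zero.
\end{proof}

\section{Description of invariant families via cumulants}

We can now state our main result. In its second part the commutative algebras are described by classical cumulants. This is the variant of \eqref{eq:SW} which is attributed to C\'ebron in \cite[Remark 5.4]{SWy}.

\begin{notation}
Let $S[\ii]$ be the set of $\sigma\in S_n$ such that each cycle has one colour, and is increasing if the algebra of this colour is commutative. It contains all partitions $\pi\le\ker\ii$. For $\sigma\in S[\ii]$, let $c_\sigma(a_1,\dots,a_n)$ be the product, over the cycles $(r_1,\dots,r_p)$, of the cumulants of $(a_{r_1},\dots,a_{r_p})$. Here we take free cumulants in factors and classical cumulants in commutative algebras. This is well defined, because free cumulants of a trace are cyclically invariant.
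\end{notation}

\begin{theorem}\label{thm:main}
Let $\cA_i$ $(i\in I)$ be an invariant family of homogeneous subalgebras of a tracial $W^*$-probability space $(\cA,\ff)$, and let $\ii\in I^n$.

1) For all $(a_1,\dots,a_n)\in\cA_\ii$ we have
\begin{equation}\label{eq:main}
\Big|\ff(a_1\cdots a_n)-\sum_{\pi\in NC^\ee[\ii]}\kk_\pi(a_1,\dots,a_n)\Big|\le C_n\Big(\delta+\frac1d\Big)\prod_{k=1}^n\|a_k\|.
\end{equation}

2) If all $\cA_i$ are infinite-dimensional, there are unique numbers $w(\pi)$ such that for all $(a_1,\dots,a_n)\in\cA_\ii$
\begin{equation}\label{eq:exact}
\ff(a_1\cdots a_n)=\sum_{\pi\le\ker\ii}w(\pi)\,c_\pi(a_1,\dots,a_n).
\end{equation}
They satisfy $|w(\pi)|\le1$ and
\begin{equation}\label{eq:weights}
\big|w(\pi)-1_{\pi\in NC^\be[\ii]}\big|\le n^4\delta.
\end{equation}
\end{theorem}

For $\II$ factors we have $c_\pi=\kk_\pi$ and $\be=\ee$. No relation between the family and $\ee$ is assumed, so the estimates hold for all $\ee$ at once.

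It is instructive to look at the shortest word with a crossing. For centered unitaries $u\in\cA_i$, $v\in\cA_j$ and the tuple $(u,v,u^*,v^*)$, the left hand side of \eqref{eq:main} equals $|q_{ij}-\ee_{ij}|$. Hence the dependence on $\delta$ cannot be better than linear.

Consider also the case $\ee=0$ and $d=\infty$. Then the theorem says that an invariant family is jointly free as soon as $\ff(uvu^*v^*)=0$ for one pair of centered unitaries from each pair of algebras. For general $\ee$ we get the following.

\begin{corollary}\label{cor:char}
For infinite-dimensional homogeneous subalgebras $\cA_i$ of a tracial $W^*$-probability space the following are equivalent.
\begin{itemize}
\item[(a)] They are $\ee$-independent.
\item[(b)] They form an invariant family with $q=\ee$.
\item[(c)] All their mixed moments are given by \eqref{eq:SW}.
\end{itemize}
\end{corollary}

\begin{proof}
Each of (a) and (c) directly implies (b), and (b) implies (c) by the theorem. Assume (b) and (c). The required commutation relations follow from \eqref{eq:comm}. It remains to see that for reduced $\ii$ every $\pi\in NC^\ee[\ii]$ has a singleton; compare \cite[Proposition 8]{CC}. Suppose not, and choose $k<l$ in a common block with $l-k$ minimal. Between them lies a position $p$ with $i(p)\ne i(k)$ and $\ee_{i(k)i(p)}=0$. By minimality, the other points of the block of $p$ lie outside $[k,l]$. This gives a forbidden crossing.
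\end{proof}

The proof of the theorem needs three lemmas. In the first two, the invariant family consists of algebras $M_N(\CC)$ or $\CC^N$ with $N\ge n$, where $N$ may depend on the colour. We take independent random unitaries $u_k$ of $\cA_{i(k)}$, one for each position $k$. For $\sigma\in S[\ii]$ we put
$$W_\sigma=(u_1u_{\sigma(1)}^*)(u_2u_{\sigma(2)}^*)\cdots(u_nu_{\sigma(n)}^*),\qquad w(\sigma)=\EE\,\ff(W_\sigma).$$
The word $W_\sigma$ is balanced, and $|w(\sigma)|\le1$.

\begin{lemma}\label{lem:expand}
For contractions $(a_1,\dots,a_n)\in\cA_\ii$ we have
$$\Big|\ff(a_1\cdots a_n)-\sum_{\sigma\in S[\ii]}w(\sigma)\,c_\sigma(a_1,\dots,a_n)\Big|\le\frac{C_n}d.$$
\end{lemma}

\begin{proof}
Consider first one of the algebras, call it $\cB$, and contractions $b_1,\dots,b_m\in\cB$ with $m\le n$. Let $\alpha$ be Haar distributed in $G(\cB)$, and let $u_1,\dots,u_m$ be independent random unitaries of $\cB$. Put
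$$X=\EE\bigotimes_{k=1}^m\alpha(b_k),\qquad T_\sigma=\EE\bigotimes_{k=1}^mu_ku_{\sigma(k)}^*.$$
We claim that
\begin{equation}\label{eq:twirl}
X=\sum_\sigma\tilde c_\sigma T_\sigma\qquad\text{with}\qquad|\tilde c_\sigma-c_\sigma(b_1,\dots,b_m)|\le\frac{C_n}{\dim\cB}.
\end{equation}
The sum is over $S_m$ for a matrix algebra and over partitions for a commutative one.

Let $\cB=M_N(\CC)$. Each $u_k$ occurs in $T_\sigma$ once together with its adjoint, and $\EE\,u_{pl}\overline{u_{p'l'}}=N^{-1}1_{p=p'}1_{l=l'}$. This gives
\begin{equation}\label{eq:T}
T_\sigma=N^{-|\sigma|}\sum_{p_1,\dots,p_m=1}^N\ \bigotimes_{k=1}^me_{p_kp_{\sigma(k)}}.
\end{equation}
Up to scalars, these are the operators which permute the tensor legs. By Schur--Weyl duality $X$ is a combination $\sum\tilde c_\sigma T_\sigma$. Compare the coefficients of $\bigotimes_ke_{k\sigma(k)}$ and use the Weingarten formula:
$$\tilde c_\sigma=N^{|\sigma|}\,\EE\prod_k\alpha(b_k)_{k\sigma(k)}=N^{|\sigma|}\sum_{\rho\in S_m}\Wg(N,\rho^{-1}\sigma)\Tr_\rho(b).$$
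We need two standard facts, for which see \cite{CS} and \cite[Lecture 23]{NS}. First,
$$\Wg(N,\gamma)=N^{-m-|\gamma|}\big(\mu(\gamma)+O(N^{-2})\big)$$
for certain integers $\mu(\gamma)$. Second, $|\rho|+|\rho^{-1}\sigma|-|\sigma|$ is even and non-negative. It vanishes exactly if $\rho$ consists of a non-crossing partition of each cycle of $\sigma$, with the induced cyclic orders, and then $\mu(\rho^{-1}\sigma)$ is the value of the M\"obius function of non-crossing partitions on the interval from $\rho$ to $\sigma$. Since $\Tr_\rho=N^{m-|\rho|}\ff_\rho$, we obtain $\tilde c_\sigma=c_\sigma(b)+O(N^{-2})$, uniformly over contractions.

Let $\cB=\CC^N$, and regard tensors as functions of $p\in\{1,\dots,N\}^m$. Then $T_\pi(p)=1_{\pi\le\ker p}$ and $X(p)=f(\ker p)$. Here $f(\rho)$ is the average of $\prod_{V\in\rho}\prod_{k\in V}b_k(x_V)$ over all choices of distinct points $x_V$. The average over all choices is $\ff_\rho(b)$, so $|f(\rho)-\ff_\rho(b)|\le m^2/N$. Define $\tilde c_\pi$ by $f(\rho)=\sum_{\pi\le\rho}\tilde c_\pi$. The classical cumulants satisfy $\ff_\rho=\sum_{\pi\le\rho}c_\pi$, so M\"obius inversion gives \eqref{eq:twirl}.

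Now return to $a_1,\dots,a_n$. By invariance, we may replace $a_k$ by $\alpha_{i(k)}(a_k)$ and average over independent Haar distributed $\alpha_i$. Take the tensor product of the identities \eqref{eq:twirl} over the colours which occur, and apply the linear functional $x_1\otimes\dots\otimes x_n\mapsto\ff(x_1\cdots x_n)$. The tensor product of the $T$'s which belongs to $\sigma\in S[\ii]$ is sent to $w(\sigma)$. The claim follows, since $|w(\sigma)|\le1$ and cumulants of contractions are bounded by $C_n$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\sigma\in S[\ii]$.

1) We have $|w(\sigma)-1_{\sigma\in NC^\be[\ii]}|\le n^4(\delta+4/d)$.

2) If $\sigma$ has a cycle which is not increasing, and the algebra of its colour is $M_N(\CC)$, then $|w(\sigma)|\le1/N$.
\end{lemma}

\begin{proof}
1) Put $\eta_{kl}=\be_{i(k)i(l)}$. By Lemma \ref{lem:t} and Proposition \ref{prop:words} it suffices to show that $\chi(W_\sigma)=1$ if and only if $\sigma\in NC^\be[\ii]$. Label the two letters of the $k$-th bracket of $W_\sigma$ by $k^-$ and $k^+$. The chords are then $\{k^+,\sigma(k)^-\}$.

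The chords of an increasing cycle do not cross each other. If a cycle $V$ is not increasing, then for some $k\in V$ the set $J$ of points of $V$ which lie cyclically strictly between $k$ and $\sigma(k)$ is not empty. As $k\notin J$, the set $J$ is not invariant under $\sigma$. So another chord of $V$ crosses $\{k^+,\sigma(k)^-\}$. Such a cycle belongs to a factor $\cA_i$, where $\be_{ii}=0$, and hence $\chi(W_\sigma)=0$.

Now let $\sigma$ be a partition, and let $V\neq V'$ be two of its blocks. If a chord of $V$ crosses a chord of $V'$, the blocks cross. Conversely, if the blocks cross, there is $k\in V$ such that the arc from $k$ to $\sigma(k)$ contains some but not all points of $V'$. Then some $l\in V'$ lies in this arc while $\sigma(l)$ does not, and the corresponding chords cross. This proves 1).

2) Relabel the points of the cycle by $1,\dots,m$, keeping their order, and call the cycle $\gamma$. We fix the unitaries of all other cycles and integrate over those of $\gamma$. By \eqref{eq:T} and traciality, the result is $N^{1-m}\ff(Z)$, where
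$$Z=\sum_{p_1,\dots,p_m}e_{p_1p_{\gamma(1)}}x_1\,e_{p_2p_{\gamma(2)}}x_2\cdots e_{p_mp_{\gamma(m)}}x_m$$
for certain unitaries $x_k\in\cA$. Write each matrix unit as $e_{pp'}=e_{p1}e_{1p'}$. The summation index $p=p_l$ then occurs in exactly two factors, first in some $y_p$ and later in $y_p^*$. Here $y_p=e_{1p}$ if $\gamma^{-1}(l)<l$, and $y_p=e_{p1}$ otherwise.

Pass to $\cA\otimes M_N(\CC)^{\otimes m}$, with matrix units $f^{(l)}_{pp'}$ in the $l$-th new leg. Replace these two factors by $Y_l=\sum_py_p\otimes f^{(l)}_{1p}$ and by $Y_l^*$, for each $l$. The resulting product equals $Z\otimes f_{11}^{\otimes m}$. Now $\|Y_l\|^2=\|\sum_py_py_p^*\|$ is $N$ if $\gamma^{-1}(l)<l$, and is $1$ otherwise. Since $\gamma$ is not increasing, the first case occurs at most $m-2$ times. Thus $\|Z\|\le N^{m-2}$.
\end{proof}

\begin{lemma}\label{lem:switch}
On $\cA_\ii$ we have $\sum_{\pi\in NC^\be[\ii]}c_\pi=\sum_{\pi\in NC^\ee[\ii]}\kk_\pi$.
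\end{lemma}

\begin{proof}
We change the convention for one commutative algebra $\cA_i$ at a time. Let $J$ be the set of positions of colour $i$, and fix the blocks of all other colours. Place the positions on a circle. Each fixed block whose colour $j$ has $\ee_{ij}=0$ cuts the circle into arcs, and so induces a non-crossing partition of $J$. Let $\rho$ be the common refinement of these partitions, or $\{J\}$ if there are none. It is again non-crossing. A partition of $J$ has no forbidden crossing with the fixed blocks if and only if it refines $\rho$. In one convention we therefore sum classical cumulants over all refinements of $\rho$. In the other we sum free cumulants over its non-crossing refinements. Both sums equal $\ff_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $d<n^2$, then \eqref{eq:main} holds trivially with a large enough $C_n$. So assume $d\ge n^2$. For $r\ge n$, Lemmas \ref{lem:expand} and \ref{lem:weights} apply to the invariant family $(\cA_i^{(r)})_{i\in I}$. It has crossing matrix $q$, and its minimal dimension tends to $d$ as $r\to\infty$. Call its weights $w_r(\sigma)$. Along a subsequence they converge, for all $\sigma\in S[\ii]$, to numbers $w(\sigma)$ with
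\begin{equation}\label{eq:limit}
|w(\sigma)|\le1,\qquad|w(\sigma)-1_{\sigma\in NC^\be[\ii]}|\le n^4(\delta+4/d).
\end{equation}
Consider on $\cA_\ii$ the multilinear form
$$F(a_1,\dots,a_n)=\ff(a_1\cdots a_n)-\sum_{\sigma\in S[\ii]}w(\sigma)\,c_\sigma(a_1,\dots,a_n).$$
By Lemma \ref{lem:expand}, its restriction to the algebras $\cA_i^{(n)}$ has norm at most $C_n/d$. As a function of the arguments of any one colour, $F$ satisfies the assumptions of Lemma \ref{lem:forms}. We apply the last claim of that lemma to the at most $n$ colours of $\ii$, one after the other. This gives $\|F\|\le C_n/d$ on all of $\cA_\ii$. Together with \eqref{eq:limit} and Lemma \ref{lem:switch}, this proves 1).

If $d=\infty$, then $F=0$. If $\sigma$ is not a partition, then $|w_r(\sigma)|\le2^{-r}$ by Lemma \ref{lem:weights}, so $w(\sigma)=0$. This gives \eqref{eq:exact}, and \eqref{eq:limit} gives the bounds. For uniqueness, recall from the proof of Lemma \ref{lem:forms} that the $\ff_\pi$ are linearly independent for each colour. Hence so are their products $\ff_\pi$, $\pi\le\ker\ii$. The $c_\pi$ are obtained from these by a unitriangular transformation.
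\end{proof}

\section{Universal products and random matrices}\label{sec:cons}

For a rule which applies to all algebras, invariance is automatic and homogeneity is no restriction.

\begin{definition}
A \emph{universal product of traces} assigns to every family $(\cA_i,\ff_i)_{i\in I}$ of tracial $W^*$-probability spaces a tracial state $\ff$ on their unital $*$-algebraic free product. We require that $\ff$ extends each $\ff_i$, and that mixed moments are preserved under all families of trace preserving unital $*$-homomorphisms $\cA_i\to\tilde\cA_i$.
\end{definition}

The index set is fixed here, and no form of associativity is assumed.

\begin{corollary}\label{cor:univ}
1) Every universal product of traces has a crossing matrix $q$ and weights $w(\ii,\pi)$, which do not depend on the algebras, such that
$$\ff(a_1\cdots a_n)=\sum_{\pi\le\ker\ii}w(\ii,\pi)\,\kk_\pi(a_1,\dots,a_n)$$
and $|w(\ii,\pi)-1_{\pi\in NC^\ee[\ii]}|\le n^4\delta$. In particular, $\ee$-independence is the only universal product of traces with $q=\ee$.

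2) Suppose that a rule $\ff(a_1\cdots a_n)=\sum_{\pi\le\ker\ii}m(\ii,\pi)\ff_\pi(a_1,\dots,a_n)$ defines a universal product of traces with $q=\ee$. Then \eqref{eq:SW} holds for all subalgebras which obey this rule, in any unital algebra with any unital linear functional $\ff$.
\end{corollary}

\begin{proof}
1) Let first all $\cA_i$ be $\II$ factors. Their free product is spanned by unitaries, so its GNS representation is by bounded operators. It generates a tracial $W^*$-probability space in which the $\cA_i$ form an invariant family, and Theorem \ref{thm:main} applies. Every $\II$ factor contains the hyperfinite one. By the uniqueness in the theorem, $q$ and the weights are thus the same for all choices of factors. Finally, every tracial $W^*$-probability space embeds in a $\II$ factor, for instance in its free product with $L(\mathbb F_2)$. So the formula holds in general.

2) Expand the right hand side of \eqref{eq:SW} in the $\ff_\pi$. By 1) it agrees with the given rule on $\II$ factors, where the $\ff_\pi$ are linearly independent. Hence the two expressions have the same coefficients.
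\end{proof}

Repeated centering and merging of factors shows that $\ee$-independence is given by a rule as in 2). By \cite{Mlo} this rule defines a universal product of traces. Thus 2) contains the theorem of \cite{SWy}.

Invariance can also be created by random rotation.

\begin{corollary}\label{cor:rm}
Let $\cB_i$ $(i\in I)$ be finite-dimensional homogeneous subalgebras of a tracial $W^*$-probability space $(\cM,\tau)$, in any relative position. Put $t_{ij}=t(\cB_i,\cB_j)$ and $d=\min_i\dim\cB_i$. Let $\alpha_i\in G(\cB_i)$ be independent and Haar distributed. Then for contractions $(b_1,\dots,b_n)\in\cB_\ii$
\begin{multline*}
\Big|\EE\,\tau\big(\alpha_{i(1)}(b_1)\cdots\alpha_{i(n)}(b_n)\big)-\sum_{\pi\in NC^\ee[\ii]}\kk_\pi(b_1,\dots,b_n)\Big|\\
\le C_n\Big(\max_{i\ne j}|t_{ij}-\ee_{ij}|+\frac1d\Big).
\end{multline*}
Along a sequence of such families with $d\to\infty$, the left hand side tends to zero for all $\ii$ and all choices of contractions if and only if $t_{ij}\to\ee_{ij}$ for all $i\ne j$.
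\end{corollary}

\begin{proof}
The maps $b\mapsto\alpha_i(b)$ embed the $\cB_i$ in the algebra of bounded $\cM$-valued random variables, with the trace $\EE\,\tau$. By invariance of Haar measure, the images form an invariant family with the same numbers $t_{ij}$. The estimate follows from Theorem \ref{thm:main} and Lemma \ref{lem:t}. For necessity, take the tuple $(u,v,u^*,v^*)$ with centered unitaries and use Lemma \ref{lem:t} again.
\end{proof}

The numbers $t_{ij}$ are easy to find from \eqref{eq:t}. If $\cB_i$ consists of all operators on a non-empty set $K_i$ of legs of $(\CC^N)^{\otimes s}$, then $t_{ij}=N^{-2|K_i\cap K_j|}$. This is the model of \cite{CC}. If $\cB_i=V_i\cD V_i^*$, where $\cD\subset M_N(\CC)$ is the diagonal algebra and the $V_i$ are unitary, then $t_{ij}=N^{-1}\sum_{k,l}|(V_i^*V_j)_{kl}|^4$. This equals $1/N$ for the normalized Hadamard matrices considered in \cite{AF}.

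We finish with three examples which mark the limits of Theorem \ref{thm:main}.

\begin{remark}
Invariance cannot be omitted. Consider the wreath product $\mathbb F_2\wr\ZZ$ with its canonical trace. Let $\cA_1$ be generated by the copy of $\mathbb F_2$ at the origin, and $\cA_2\cong L^\infty[0,1]$ by the shift $s$. All alternating products of at most four centered elements have trace zero. But $\cA_1$ commutes with $s\cA_1s^*$, so $\cA_1$ and $\cA_2$ are not free.
\end{remark}

\begin{remark}
The trace cannot be replaced by an arbitrary state. Let $(\cM,\tau)$ be generated by five copies of a $\II$ factor, labelled $1,2,2',3,3'$, which are $\ee$-independent for the matrix in which only $1$ and $2'$ commute. We indicate the copy by a subscript. On $M_2(\CC)\otimes\cM$ take the state $\psi(x\otimes y)=x_{11}\tau(y)$. Let $r\in M_2(\CC)$ be the projection with all entries $1/2$, and embed the factor three times by
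\begin{gather*}
a\mapsto1\otimes a_1,\qquad b\mapsto e_{11}\otimes b_2+e_{22}\otimes b_{2'},\\
c\mapsto r\otimes c_3+(1-r)\otimes c_{3'}.
\end{gather*}
The joint distribution of the three images is invariant, and any two of them are free with respect to $\psi$. However, for the images of centered unitaries we find
$$\psi(c\,aba^*b^*c^*)=(re_{22}r)_{11}+\big((1-r)e_{22}(1-r)\big)_{11}=\tfrac12.$$
So the three algebras are not free.
\end{remark}

\begin{remark}
For two $\II$ factors, $0$ and $1$ are the only values of $q_{12}$ in $[0,1]$ which determine an invariant joint distribution. To see this, take $\ee$-independent copies $1,1'$ of the first factor and $2,2'$ of the second, where only $1$ and $2$ commute. For projections $p,r$ in a finite-dimensional tracial space $(\cC,\tr)$, the embeddings
$$a\mapsto p\otimes a_1+(1-p)\otimes a_{1'},\qquad b\mapsto r\otimes b_2+(1-r)\otimes b_{2'}$$
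give an invariant family. Let $a$ and $b$ be centered selfadjoint unitaries. Their four copies generate $(\ZZ_2\times\ZZ_2)*\ZZ_2*\ZZ_2$ with its canonical trace. A word which alternates between $a$'s and $b$'s and contains a primed letter is non-trivial in this group, because two successive primed letters, if equal, are separated by an odd number of unprimed ones. For the images of $a$ and $b$ this gives
$$q_{12}=\ff((ab)^2)=\tr((prp)^2),\qquad\ff((ab)^4)=\tr((prp)^4).$$
Every $q_{12}\in(0,1)$ is attained with $p=r$, and then $\ff((ab)^4)=q_{12}$. It is also attained by two non-commuting projections in $M_2(\CC)\oplus\CC^2$ with a suitable faithful trace, and then $\ff((ab)^4)<q_{12}$.
\end{remark}

\end{document}
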